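# Strategic Generation Capacity Choice on Transmission Networks: Nash Equilibria When Demand Is Dispersed Relative to Firm Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the closed loop game in which firms choose portfolios of plants on a DC transmission network, anticipating competitive nodal prices under additive demand shocks and a price cap. Firms may differ in technologies, locations and convex investment costs, and their strategy sets are compact and convex. We prove that on every network a pure Nash equilibrium exists if the joint demand density $f$ satisfies $2f+y\cdot\nabla f\ge0$ for each output vector $y$ that a single firm can produce. For continuously differentiable densities with integrable gradient, the condition is also necessary for such a guarantee, up to an arbitrarily small enlargement of the output ranges.

For uniqueness we assume that $\log f$ is Lipschitz and varies slowly on the scale of the firms, and that each firm's plants have distinct operating costs. The equilibrium is then unique on radial networks, for single-site firms, and for identical firms. With $G$ arbitrary firms and $L$ independent line constraints, it is unique if $(G-1)L<2(G+1)$. This bound is sharp, however slowly $f$ varies. The two general converses use price-responsive demand and strategy sets that are line segments.

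**Keywords:** electricity markets, strategic investment, nodal pricing, EPEC, existence and uniqueness of equilibrium.

**JEL codes:** C62, C72, D43, L94

## 1 Introduction

In this paper, we give conditions for existence and uniqueness of equilibrium in generation capacity when the spot market is cleared on a transmission network. Firms first invest in several technologies at several nodes. Demand is then realized, and an optimal power flow sets the prices. The game is an equilibrium problem with equilibrium constraints (EPEC). Each firm's problem is nonconvex in general, since investment changes both the marginal plants and the congested lines.

Much of the theory of strategic investment concerns a single market. Murphy and Smeers (2005) show that equilibrium can fail to exist with just a base-load and a peak firm. Grimm and Zoettl (2008) obtain existence for identical firms, and Zöttl (2010) studies the choice of technology mix. Léautier (2013) introduces a congested interconnection. Congestion is itself a known source of nonexistence (Borenstein et al. (2000), Hu and Ralph (2007)). General existence results are available when firms move simultaneously with the system operator (e.g., Como et al. (2025)), but such firms do not anticipate the dispatch.

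Our starting point is Gürkan, Özdemir and Smeers (2013). They formulate the game with portfolios and a DC network, and then analyze one node with one technology per firm. They show that conditions on the demand *distribution* can make expected profit well behaved. One such condition is a monotone hazard rate, for identical firms. Another is the inequality $f(s+C)+sf'(s+C)>0$. No density satisfies the latter for all $s\ge0$, so it has to be read as a joint restriction on demand and firm size. We show that a restriction of this kind handles the network model. We know of no earlier existence theorem for this game on general meshed networks.

The method is to integrate over prices instead of demands. This change of variables is familiar from optimal transport (Villani (2003)), and related calculations appear in work on supply function equilibria in networks (Wilson (2008), Holmberg and Philpott (2018)). The idea that conditions on a density can restore pure equilibria is also old (e.g., Caplin and Nalebuff (1991)). The new step is an exact formula for the second derivatives of profit. In it, the network adds one positive semidefinite matrix per firm, and these matrices sum to at most $L$ times the identity. There are two consequences.

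- **Existence.** The added term always favors concavity. The condition $2f+y\cdot\nabla f\ge0$ therefore gives existence on every network (Theorem 3.2). If a smooth density with integrable gradient violates it, some duopoly with almost the same output range has no pure equilibrium (Theorem 3.5).
- **Uniqueness.** The added term can upset the interaction between firms. For slowly varying densities and distinct operating costs within each firm, we prove uniqueness in four classes of markets (Theorem 4.2). We also find the exact number of line constraints at which the general guarantee fails (Theorem 4.3).

The constant $2(G+1)/(G-1)$ in the last result is known as a bound on curvature in congestion and Cournot games (Harks (2026); see also Hajiaghayi and Mahdavi (2026), Lemma 3.3). Harks also turns failures of monotonicity into multiple equilibria. We show that in the capacity game the number of line constraints takes the place of curvature.

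Our existence and uniqueness results limit firm size relative to the dispersion of demand. They do not address the conjecture of Gürkan et al. on unrestricted capacities at a single node.

Section 2 describes the model. Sections 3 and 4 treat existence and uniqueness, and Section 5 concludes. Proofs are collected in the Appendix.

## 2 Set up

### 2.1 Notation

**Sets**

- $N$: nodes of a connected DC network
- $\{1,\dots,G\}$: firms
- $J_g$: plants of firm $g$, with disjoint union $J$
- $\mathcal X_g\subset\mathbb R_+^{J_g}$: nonempty, compact, convex strategy set of firm $g$, with $\mathcal X=\prod_g\mathcal X_g$

**Parameters**

- $V$: value of lost load (VOLL), or price cap
- $n(j)$ and $c_j\in[0,V)$: node and unit operating cost of plant $j$
- $C_g$: continuous convex investment cost of firm $g$
- $h_l\in(0,\infty)$ and $PTDF_{ln}$: limit and distribution factors of a *monitored* line $l$ (other lines have no limit)
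- $d_n-b_n(p_n)$: net demand at node $n$, where $d_n$ is random and $b_n$ is continuous and nondecreasing on $[0,V]$

**Variables**

- First stage: capacities $x=(x_j)_{j\in J}$
- Second stage: outputs $o_j$, net deliveries $t_n$ from the grid, and nodal prices $p_n$

For $u\in\mathbb R^J$, we write $u^g$ for its part on $J_g$, extended by zero when needed. Lower bounds in $\mathcal X_g$ represent existing plants.

With $b_n=0$ the spot market is the VOLL pool model of Gürkan et al., with curtailment allowed at every node. Linear $b_n$ give linear demand with a random intercept, under a price cap and without truncation of net demand at zero.

### 2.2 Characterization of the Competitive Spot Market

Deliveries are feasible if $\sum_nt_n=0$ and $|\sum_nPTDF_{ln}t_n|\le h_l$ for every monitored line. A spot equilibrium has three properties:

- each $o_j\in[0,x_j]$ maximizes $(p_{n(j)}-c_j)o_j$;
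- the deliveries maximize $\sum_np_nt_n$ among feasible deliveries;
- $0\le p_n\le V$, and the imbalance $\nu_n=d_n-b_n(p_n)-t_n-\sum_{n(j)=n}o_j$ satisfies $\nu_n\ge0$ if $p_n>0$ and $\nu_n\le0$ if $p_n<V$.

Associate with node $n$ the column $(1,(PTDF_{ln})_l)$. Choose nodes $1,\dots,m$, called *hubs*, whose columns form a basis of the span of all columns. Let $a_n\in\mathbb R^m$ be the coordinates of column $n$ in this basis, so that $\mathbf 1\cdot a_n=1$. The number of independent line constraints is $L=m-1$. It is at most the number of monitored lines.

**Assumption 2.1.** The hub demand $D=\sum_nd_na_n$ has a density $f$ on $\mathbb R^m$.

This assumption is maintained throughout. Nodal demands may be correlated, and some may be deterministic.

For $p\in\mathbb R^m$ put $p_n=a_n\cdot p$, and define

$$P=\{p:0\le p_n\le V\ \ \forall n\in N\},\qquad W=\Big\{w\in\mathbb R^m:\mathbf 1\cdot w=0,\ \Big|\sum_{n\le m}PTDF_{ln}w_n\Big|\le h_l\ \ \forall l\Big\}.$$

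Both sets are compact. Define also

$$\sigma(p)=\max_{w\in W}p\cdot w,\qquad \psi_0(p)=\sigma(p)+\sum_n\int_0^{p_n}b_n(t)\,dt,$$

$$r_j(p)=(p_{n(j)}-c_j)^+,\qquad r_u=\sum_ju_jr_j,\qquad \psi_x=\psi_0+r_x .$$

**Proposition 2.2.** *The spot equilibrium prices are the vectors $(a_n\cdot p)_n$ for which $p$ solves*

$$\max_{p\in P}\ p\cdot D-\psi_x(p).\tag{1}$$

*For each $x\ge0$, the solution $p(x,D)$ is unique for almost every $D$.*

### 2.3 First Stage Behavior

The expected scarcity rent of plant $j$ is $\rho_j(x)=E[r_j(p(x,D))]$. Firm $g$ chooses $x^g\in\mathcal X_g$ to maximize

$$\Pi_g(x)=R_g(x)-C_g(x^g),\qquad R_g(x)=x^g\cdot\rho(x).$$

"Equilibrium" means a pure Nash equilibrium of this game. The size of a firm is described by its *output range*

$$Y_g=\Big\{\sum_{j\in J_g}o_ja_{n(j)}:\ 0\le o\le x^g\text{ for some }x^g\in\mathcal X_g\Big\}.$$

## 3 Existence of Equilibrium in the Two-stage Game

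### 3.1 Characterization of Expected Profit

We compute derivatives in smooth markets and then pass to the limit. Let

$$\chi(p)=\sum_n\big[p_n\log p_n+(V-p_n)\log(V-p_n)\big].$$

A *smooth market* is defined by (1) and the payoffs above, with the following data. We take $\psi_0=\phi+\eta\chi$ with $\eta>0$. The functions $\phi$ and $r_j$ are arbitrary $C^\infty$ functions on $\mathbb R^m$ that are convex on $P$. The density $f$ is $C^1$ with integrable gradient.

At the price $p=p(x,z)$, put $A=\nabla^2\psi_x$ and

$$\xi_u=A^{-1/2}\nabla r_u,\qquad y_g=\nabla r_{x^g},\qquad K_g=A^{-1/2}(\nabla^2r_{x^g})A^{-1/2},\qquad T_g=(\operatorname{tr}K_g)I-K_g .$$

The vector $y_g$ is the output of firm $g$ in hub coordinates.

**Lemma 3.1.** *In a smooth market $R_g$ is $C^2$ on $\mathbb R^J_+$, and for all $u,v\in\mathbb R^J$,*

$$-\partial_v\partial_{u^g}R_g=\int\Big\{f\,\langle\xi_{u^g},\ \xi_{v^g}+\xi_v+T_g\xi_v\rangle+(y_g\cdot\nabla f)\,\langle\xi_{u^g},\xi_v\rangle\Big\}\,dz.\tag{2}$$

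*Moreover, $T_g\succeq0$ and $\sum_gT_g\preceq L\,I$.*

Without line constraints, $m=1$ and $T_g=0$. Thus $T_g$ is the only new kind of term that the network introduces.

### 3.2 A Sufficient Condition on Every Network

We say that firm $g$ satisfies condition (C) if

$$f(z+sy)\ge e^{-2s}f(z)\quad\text{for all }y\in Y_g,\ s>0,\text{ and almost every }z.\tag{C}$$

For a $C^1$ density this means $2f+y\cdot\nabla f\ge0$ for all $y\in Y_g$. The condition limits how fast the density falls in the direction of the firm's output. It allows arbitrary increases, and it does not depend on the choice of hubs.

**Theorem 3.2 (Existence).** *If firm $g$ satisfies (C), then $R_g$ is concave in $x^g\in\mathcal X_g$, whatever capacities its rivals hold. If every firm satisfies (C), an equilibrium exists.*

The line limits, the operating costs and the number of firms play no role in (C). Under VOLL pricing, the far tail of demand is irrelevant as well. This gives a network result under the hazard rate hypothesis of Gürkan et al.

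**Corollary 3.3.** *Let $b_n=0$, and let the $d_n$ be independent, with densities and nondecreasing hazard rates. Suppose that capacity plus net delivery at node $n$ can never exceed $\bar d_n$, where $\Pr(d_n>\bar d_n)>0$. Let $\lambda_n>0$ bound the hazard rate of $d_n$ on $(-\infty,\bar d_n]$. An equilibrium exists if*

$$\sum_{j\in J_g}\lambda_{n(j)}x_j\le2\qquad\text{for all }g\text{ and all }x^g\in\mathcal X_g .$$

*Remark 3.4.* Condition (C) is preserved when an arbitrary independent random vector is added to $D$. For example, $D$ may consist of any finite set of scenarios plus an independent error with density proportional to $e^{-\|z\|}$, for some norm. Then (C) holds if $\|y\|\le2$ on $Y_g$.

### 3.3 Necessity of the Condition

**Theorem 3.5.** *Let $f$ be a $C^1$ density on $\mathbb R^m$ with integrable gradient. Let $\mathbf 1\cdot y>0$, and suppose that $2f(z^*)+y\cdot\nabla f(z^*)<0$ at some point $z^*$. For every $\varepsilon>0$ there is a duopoly with hub demand density $f$ and linear investment costs that has no equilibrium, although $Y_1$ lies within $\varepsilon$ of the segment $[0,y]$ and $Y_2$ lies within $\varepsilon$ of $0$.*

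The construction uses price-responsive demand and strategy sets that are line segments. Neither is needed to see that the constant 2 is best possible.

**Proposition 3.6.** *Corollary 3.3 is false with any constant larger than 2. This is so already for one node, two single-plant firms, strategy sets $[0,\bar x]$ and linear investment costs.*

## 4 Uniqueness of Equilibrium in the Two-stage Game

### 4.1 Sufficient Conditions

Concavity of each payoff does not imply uniqueness. As in Rosen (1965), we need a joint condition on marginal profits, and this requires two-sided control of the density.

**Assumption 4.1.** The function $\log f$ is Lipschitz on $\mathbb R^m$, and the plants of each firm have distinct operating costs.

The first part gives net hub demand full support. The second excludes the trivial multiplicity caused by interchangeable plants.

Let $\theta_g$ be the smallest number such that

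$$|\log f(z+sy)-\log f(z)|\le\theta_g|s|\qquad\text{for all }z,\ s,\text{ and }y\in Y_g,$$

and let $\Theta=(\sum_g\theta_g^2)^{1/2}$. In Remark 3.4, $\theta_g\le\max_{Y_g}\|y\|$. Write $F=(F_g)_g$ for the marginal revenues $F_g=\nabla_{x^g}R_g$.

**Theorem 4.2 (Existence and Uniqueness).** *Under Assumption 4.1, there is exactly one equilibrium in each of the following cases:*

1. *$\Theta+\dfrac{G-1}{G+1}\,L<2$;*
2. *$\Theta<2$, and each firm has all its plants at one node, which may depend on the firm;*
3. *$\Theta<2$, and the network is a tree;*
4. *all firms have the same plants, strategy sets and costs, and $\theta_g<1+1/G$.*

*In cases 1–3, the map $-F$ is Lipschitz and strictly monotone on $\mathcal X$.*

With linear investment costs, cases 1–3 therefore reduce the EPEC to a monotone variational inequality. The extragradient method of Korpelevich (1976) converges to its solution.

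### 4.2 Meshed Networks with Multiple Equilibria

**Theorem 4.3.** *Let $G\ge2$, let $L$ be an integer with $(G-1)L\ge2(G+1)$, and let $\varepsilon>0$. There is a market with $G$ firms and $L$ monitored lines that satisfies Assumption 4.1 with $\Theta<\varepsilon$ and has two equilibria whose prices differ with positive probability. Its density is logconcave, its investment costs are linear, and its strategy sets are line segments.*

Together with case 1 of Theorem 4.2, this determines the largest $L$ for which a sufficiently small $\Theta$ guarantees uniqueness under Assumption 4.1:

| Number of firms | 2 | 3 or 4 | 5 or more |
|---|---|---|---|
| Largest $L$ | 5 | 3 | 2 |

By cases 2 and 3, the multiplicity in Theorem 4.3 requires both loops in the network and a firm with plants at several nodes.

## 5 Conclusions

With bounded capacities, one inequality on the demand density guarantees a closed loop investment equilibrium on every DC network, and it is essentially necessary for such a guarantee. The network matters more for uniqueness. Slowly varying densities give uniqueness on trees, under our regularity assumption, but not on meshed networks with three line constraints and five firms.

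Our multiplicity examples couple the capacities of a firm's plants. We do not know whether the same threshold applies when strategy sets are boxes and costs are linear.

## Appendix: Proofs of Propositions, Lemmas, and Theorems

**Proof of Proposition 2.2.** Deliveries are feasible exactly when $w=\sum_nt_na_n$ lies in $W$. The operator's revenue is bounded only if the nodal price vector is orthogonal to $\{t:\sum_nt_na_n=0\}$. This means that $p_n=a_n\cdot p$ for some $p\in\mathbb R^m$. The deliveries are then optimal exactly when $w\in\partial\sigma(p)$. Eliminating $t$ leaves

$$D=w+\sum_n\Big[b_n(p_n)+\nu_n+\sum_{n(j)=n}o_j\Big]a_n,\qquad w\in\partial\sigma(p),\tag{3}$$

with $o_j$ and $\nu_n$ restricted as in Section 2.2. Conversely, given (3), the nodal balances define feasible and optimal deliveries.

Condition (3) is the optimality condition of the concave program (1). The solution set of (1) is the subdifferential of its value, which is a finite convex function of $D$. It is therefore a singleton almost everywhere. ∎

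**Lemma A.1.** *Let $\psi_0^k\to\psi_0$ and $r_j^k\to r_j$ uniformly on $P$, all these functions being continuous and convex. Let $f^k\to f$ in $L^1$. If $x^k\to x$ in $\mathbb R_+^J$, then $p^k(x^k,z)\to p(x,z)$ for almost every $z$. Moreover, $R_g$ is continuous and $R^k_g\to R_g$ uniformly on compact sets.*

*Proof.* The objectives in (1) converge uniformly on a compact set. Every cluster point of maximizers is therefore a maximizer of the limit, and that maximizer is unique for almost every $z$. Bounded convergence and $\|f^k-f\|_1\to0$ give $\rho^k(x^k)\to\rho(x)$. For constant data this is continuity, and for general data it then gives locally uniform convergence. ∎

**Proof of Lemma 3.1.** We have $\nabla^2\chi\succeq(4/V)I$. At a boundary point of $P$, the derivative of $\chi$ toward $V\mathbf 1/2$ is $-\infty$, so (1) always has an interior solution. Hence $\nabla\psi_x$ is a diffeomorphism from $\operatorname{int}P$ onto $\mathbb R^m$ with inverse $p(x,\cdot)$, and $A^{-1}$ is uniformly bounded. This remains true for $x$ in a neighborhood of $\mathbb R^J_+$.

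Differentiating $\nabla\psi_x(p)=z$ gives $\partial_vp=-A^{-1}\nabla r_v$. Thus $\partial_v(u\cdot\rho)=-B_x(u,v)$, where

$$B_x(u,v)=\int f\,\langle\xi_u,\xi_v\rangle\,dz=\int_{\operatorname{int}P}f(\nabla\psi_x(p))\,\det A\;\nabla r_u^\top A^{-1}\nabla r_v\,dp.\tag{4}$$

In the last integral, $x$ enters only through $\nabla\psi_x$ and $A$, and both are affine in $x$. For a direction $e\in\mathbb R^J$ and $H=\nabla^2r_e$, at fixed $p$,

$$\partial_e(\det A\;A^{-1})=\det A\,\big[\operatorname{tr}(A^{-1}H)A^{-1}-A^{-1}HA^{-1}\big].$$

The derivative of the integrand in (4) is therefore bounded by a constant times $(f+|\nabla f|)(\nabla\psi_x)\det A$. The integral of this last function is $1+\|\nabla f\|_1$ for every $x$. By Fubini's theorem, the increment of $B_x$ along a segment is the integral of the formal derivative.

Written again in the variable $z$, the formal derivative is an integral of $f$ and $\nabla f$ against bounded functions that are continuous in $x$. It is thus continuous in $x$. So $B$ is $C^1$, $\rho$ is $C^2$, and for $e=x^g$,

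$$(\partial_eB)(u,v)=\int\big\{(y_g\cdot\nabla f)\langle\xi_u,\xi_v\rangle+f\langle\xi_u,T_g\xi_v\rangle\big\}\,dz.\tag{5}$$

Now $\partial_{u^g}R_g=u^g\cdot\rho-B(u^g,x^g)$, and hence

$$-\partial_v\partial_{u^g}R_g=B(u^g,v)+B(u^g,v^g)+(\partial_vB)(u^g,x^g).$$

By symmetry of the second derivatives of $u^g\cdot\rho$, we have $(\partial_vB)(u^g,e)=(\partial_eB)(u^g,v)$. Substituting (5) gives (2).

Finally, each eigenvalue of $(\operatorname{tr}K)I-K$ is a sum of $m-1$ eigenvalues of $K$. Apply this to $K_g\succeq0$ and to $\sum_gK_g\preceq I$. ∎

**Proof of Theorem 3.2.** We approximate the market by smooth markets, as follows.

- Extend $b_n$ by constants and let $\phi^k$ be a mollification of $\psi_0$ at scale $1/k$.
- Put $\psi_0^k=\phi^k+\chi/k$.
- Put $r_j^k=k^{-1}\log\big(1+e^{k(p_{n(j)}-c_j)}\big)$.
- Let $f^k$ be the convolution of $f$ with the Gaussian density of covariance $I/k$.

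Lemma A.1 applies. The gradient of $r_j^k$ is $a_{n(j)}$ times a number in $[0,1]$, so $y_g\in Y_g$ whenever $x^g\in\mathcal X_g$. Convolution preserves (C). Taking $v=u^g$ in (2) gives

$$-\partial_{u^g}^2R^k_g=\int\big\{(2f^k+y_g\cdot\nabla f^k)\,|\xi_{u^g}|^2+f^k\langle\xi_{u^g},T_g\xi_{u^g}\rangle\big\}\,dz\ \ge0.$$

So $R^k_g$ is concave on $\mathcal X_g$, and so is its limit $R_g$. A game with nonempty compact convex strategy sets and continuous payoffs, each concave in the player's own strategy, has a pure equilibrium (Debreu (1952)). ∎

**Proof of Corollary 3.3.** If $d_n>\bar d_n$, then node $n$ is curtailed and $p_n=V$. Replacing $d_n$ by another value above $\bar d_n$ changes only $\nu_n$. Payoffs are therefore unchanged if the hazard rate above $\bar d_n$ is replaced by the constant $\lambda_n$.

The new hazard rate $H_n$ is nondecreasing and at most $\lambda_n$. Consequently the new density $f_n(t)=H_n(t)\exp(-\int_{-\infty}^tH_n)$ makes $e^{\lambda_nt}f_n(t)$ nondecreasing. Let $\tilde f=\prod_nf_n$. For every vector $o\in\mathbb R_+^N$ of nodal outputs of one firm and every $s>0$,

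$$\tilde f(d+so)\ge e^{-s\lambda\cdot o}\tilde f(d)\ge e^{-2s}\tilde f(d).$$

This inequality between measures passes to their images under the surjection $d\mapsto\sum_nd_na_n$. That is condition (C). ∎

The next lemma converts a calculation with (2) into a network market. Let $P=[0,V]^m$, and let $\Sigma$ be the unit simplex in $\mathbb R^m$. Call a function on $P$ *buildable* if it equals $\int(a\cdot p-c)^+\mu(da,dc)$ for a finite nonnegative measure $\mu$ on $\Sigma\times[0,V]$. Its *capacity* is the mass of $\mu$.

Fix a $C^1$ density $f$ with integrable gradient. Let $\psi_0$ be $\eta\chi$ plus a linear function, with $\chi$ summed over the $m$ hubs. For each firm fix a smooth buildable function $\pi_g$ and a smooth function $\varphi_g$ with compact support in $\operatorname{int}P$. Compute $A$, $y_g$ and $T_g$ with $\pi_g$ in place of $r_{x^g}$. Put $\xi_g=A^{-1/2}\nabla\varphi_g$ and

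$$\Gamma_{gg'}=-\int\big\{f\langle\xi_g,(1+1_{\{g=g'\}})\xi_{g'}+T_g\xi_{g'}\rangle+(y_g\cdot\nabla f)\langle\xi_g,\xi_{g'}\rangle\big\}\,dz.$$

**Lemma A.2.** *For every $\varepsilon>0$ there are $\delta>0$, $C^2$ functions $\hat R_g$ on $[-\delta,\delta]^G$, and a sequence of markets as in Section 2, with the following properties.*

*(a) $|\partial_{g'}\partial_g\hat R_g-\Gamma_{gg'}|<\varepsilon$ throughout $[-\delta,\delta]^G$.*

*(b) Each market has $m$ hubs, $m-1$ monitored lines and density $f$. Each $\mathcal X_g$ is a segment, affinely parametrized by $s_g\in[-\delta,\delta]$. The revenues $R_g$ converge uniformly to $\hat R_g$.*

*(c) The plants of a firm have distinct operating costs, and their nodes have $a_n\in\Sigma$. Its fixed plants have the capacity of $\pi_g$, and its other plants have total capacity at most $\varepsilon$. If $\pi_g$ is a single plant, that plant is the only fixed one.*

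*(d) For any real $\kappa_g$, positive unit investment costs can be chosen so that $C_g=\kappa_gs_g+\text{const}$.*

*Proof.* **A smooth game.** Since $A^{-1}$, $y_g$ and $T_g$ are bounded, $\Gamma$ depends continuously on the $\varphi_g$ in $C^1(P)$. Approximate each $\varphi_g$ in $C^1(P)$ by a polynomial $q_g$ with $q_g(0)=0$.

The powers $(a\cdot p)^i$ with $a\in\Sigma$ span the homogeneous polynomials of degree $i$. Indeed, a linear functional annihilating them defines a homogeneous polynomial in $a$ that vanishes on $\Sigma$, so the functional is zero. These powers are buildable. This is clear for $i=1$, and for $i\ge2$,

$$(a\cdot p)^i=\int_0^Vi(i-1)c^{i-2}(a\cdot p-c)^+\,dc .$$

So $q_g=q_g^+-q_g^-$ for buildable polynomials $q_g^\pm$, and we may take both nonzero.

Consider the smooth market in which firm $g$ holds the rent functions $\pi_g,q_g^+,q_g^-$ in the amounts $1,\ \delta+s_g,\ \delta-s_g$. Let $\hat R_g$ be its revenue. As $\delta\to0$, these amounts tend to $(1,0,0)$ uniformly in $s$. Lemma 3.1 gives (a) for a close approximation and small $\delta$.

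**The plants.** The function $(a\cdot p-c)^+$ is Lipschitz in $(a,c)$, uniformly in $p\in P$. Each buildable function is therefore a uniform limit of the rents of finitely many plants, with the same total capacity and with distinct costs in $[0,V)$. Approximate $\pi_g$ and $q_g^\pm$ in this way, keeping all costs of a firm distinct. Multiply the capacities in the last two groups by $\delta\pm s_g$.

For small $\delta$ this gives (c). Property (d) holds because the two groups move in opposite directions.

**The network.** Join the hubs in a path by $m-1$ monitored lines with limit $h$. For each required $a\in\Sigma$, add a node without demand. Join it to hub $i$ by an unmonitored line whose susceptance is the $i$th coordinate of $a$, omitting lines of zero susceptance.

A unit injection at this node, withdrawn at the hubs in the proportions $a$, is carried by voltage angle 1 at the node and 0 elsewhere. It puts no flow on the path, so the node has $a_n=a$.

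The hub columns are independent. To see this, take a balanced hub injection with no flow on the path. All hub angles are equal, hence so are all other angles, and the injection is zero.

The set $P$ is unchanged by the added nodes, and $\sigma\to0$ uniformly as $h\to0$. Place the demand $D$ at the hubs. There let $b_n(t)$ be $\eta\log(t/(V-t))$, truncated at levels tending to $\pm\infty$, plus the appropriate constant. The resulting functions $\psi_0$ converge uniformly to the given one, up to an additive constant. Lemma A.1 yields (b). ∎

**Proof of Theorem 3.5.** Suppose first that $y\ge0$. Take $V=1$ and

$$\psi_0=\chi+(z^*-y)\cdot p,\qquad \pi_1=y\cdot p,\qquad \pi_2=0 .$$

Thus $\pi_1$ is a single plant with zero cost and output range $[0,y]$. The price at demand $z^*$ is $\mathbf 1/2$.

Since $\nabla f=0$ wherever $f=0$, we have $f(z^*)>0$. Let $\varphi_1=\varphi_2$ be a nonzero smooth function supported so close to $\mathbf 1/2$ that $f>0$ and $2f+y\cdot\nabla f<0$ at the corresponding demands. Here $T_1=T_2=0$, $y_1=y$ and $y_2=0$. Hence

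$$\Gamma_{11}>0,\qquad\Gamma_{12}>0,\qquad\Gamma_{22}<0,\qquad\Gamma_{21}<0 .$$

Apply Lemma A.2 with a tolerance at most $\varepsilon$ and small enough to preserve these signs. Consider the payoffs $\hat R_g-\kappa_gs_g$. Choose $\kappa_1$ so that firm 1 is indifferent between $\delta$ and $-\delta$ when $s_2=0$, and set $\kappa_2=\partial_2\hat R_2(0,0)$.

Firm 1's payoff is strictly convex in $s_1$, so its best replies lie in $\{-\delta,\delta\}$. When $s_2\ne0$, its best reply has the sign of $s_2$. Firm 2's best reply to $s_1=\pm\delta$ is nonzero and has the sign opposite to $s_1$. So this game has no equilibrium.

If infinitely many of the approximating markets had equilibria, a cluster point would be an equilibrium of this game, by uniform convergence. So one of them has none. Its output ranges are as claimed by (c).

For general $y$, let $M=tI+(1-t)\mathbf 1\mathbf 1^\top/m$, with $t\in(0,1)$ so small that $My\ge0$. Apply the construction to $My$ and the density of $MD$, with a smaller $\varepsilon$. Add nodes whose vectors $a_n$ are the columns of $M$, and choose these as the hubs. This multiplies all hub coordinates by $M^{-1}$, and so restores $f$ and $y$. ∎

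**Proof of Proposition 3.6.** Let $\bar x=2+\varepsilon$, with $\varepsilon>0$ small. Let $d-\bar x$ be exponential with rate 1, so that $\lambda=1$. Take $c_1=0$, $c_2=1$ and $V=1+e^{-\bar x}$. Let the unit investment costs be $1-\mu$ and $\kappa=e^{-5/2}/2$. With $X=\max(\bar x,x_1+x_2)$,

$$\Pi_1=x_1(e^{-X}+\mu),\qquad\Pi_2=x_2(e^{-X}-\kappa).$$

Firm 2's best reply is $\max(\bar x-x_1,\beta(x_1))$, where $\beta\in(0,1)$ solves $(1-\beta)e^{-x_1-\beta}=\kappa$. The function $\beta$ is continuous and strictly decreasing, with $\beta(2)=1/2$. So $\beta(\bar x)>1/4+\varepsilon$ for small $\varepsilon$.

Put $\phi(t)=te^{-t}$ and

$$\tau=\max_{0\le t<\bar x}\frac{\phi(t)-\phi(\bar x)}{\bar x-t}.$$

The quotient is the average of $-\phi'$ on $[t,\bar x]$, and $-\phi'$ increases up to 2 and decreases afterwards. For small $\varepsilon$, the maximum is therefore attained at some $t^*\in(7/4,2]$. Set $\mu=\tau e^{-1/2}\in(0,1)$.

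In any equilibrium $x_2>1/4+\varepsilon$. Hence

$$e^{x_2}\Pi_1(t,x_2)\le\phi(t)+\mu e^{x_2}t,$$

with equality for $t\ge7/4$. There are three cases.

- If $x_1<2$, then $x_2>1/2$ and $\mu e^{x_2}>\tau$. Firm 1 strictly prefers $\bar x$.
- If $2\le x_1<\bar x$, then $\Pi_1$ is differentiable at $x_1$ and strictly convex on $[2,\bar x]$. So $x_1$ is not a maximizer.
- If $x_1=\bar x$, then $x_2<1/2$ and $\mu e^{x_2}<\tau$. Firm 1 strictly prefers $t^*$.

There is thus no equilibrium. ∎

The following lemma is a matrix version of the scalar monotonicity bound cited in the Introduction.

**Lemma A.3.** *Let $T_g\succeq0$ and $\sum_gT_g\preceq L\,I$. For vectors $\xi_g$, put $\Xi=\sum_g\xi_g$ and $S=\sum_g|\xi_g|^2+|\Xi|^2$. Then*

$$\sum_g\langle\xi_g,T_g\Xi\rangle\ge-\frac L2\,\frac{G-1}{G+1}\,S .$$

*Proof.* The case $G=1$ is immediate. For $G\ge2$ and real numbers $t_g$ with sum $t$,

$$\sum_{g'}t_{g'}^2+t^2\ \ge\ t_g^2+t^2+\frac{(t-t_g)^2}{G-1}\ \ge\ -\Big(2+\frac4{G-1}\Big)t_gt .$$

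Apply this to the components of the $\xi_g$ along an arbitrary vector. It shows that $\frac12(\xi_g\Xi^\top+\Xi\xi_g^\top)\succeq-Z$ for every $g$, where

$$Z=\frac{G-1}{2(G+1)}\Big(\sum_{g'}\xi_{g'}\xi_{g'}^\top+\Xi\Xi^\top\Big)\succeq0 .$$

Hence $\sum_g\langle\xi_g,T_g\Xi\rangle\ge-\operatorname{tr}(Z\sum_gT_g)\ge-L\operatorname{tr}Z$. ∎

**Proof of Theorem 4.2.** In every case $\theta_g<2$, so Theorem 3.2 gives existence. We use the smooth approximations from its proof. Let $\Lambda$ be the Lipschitz constant of $\log f$. Convolution preserves the bounds $\Lambda$ and $\theta_g$, and $f^k\to f$ locally uniformly.

*Step 1: marginal revenues converge.* The Jacobian of $z\mapsto p^k(x,z)$ is $A^{-1}$. Both $p^k$ and this Jacobian are bounded, so integration by parts gives

$$\int f^k\operatorname{tr}A^{-1}\,dz=-\int p^k\cdot\nabla f^k\,dz\le\Lambda V\sqrt m .\tag{6}$$

The gradients $\nabla r^k_j$ are bounded independently of $k$. By (4) and (6), so are the forms $B^k_x$. In (2) we also have $\|T_g\|\le L$ and $|y_g\cdot\nabla f^k|\le\Lambda|y_g|f^k$.

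On a box $[0,\bar x]^J$ containing $\mathcal X$, the maps $F^k_g$ are therefore uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem and $R_g^k\to R_g$, the gradient $F_g$ exists and is Lipschitz, and $F_g^k\to F_g$ uniformly.

*Step 2: the forms do not degenerate.* We establish three facts.

(a) *If $\liminf_kB^k_x(v,v)=0$, then $r_v(p(x,\cdot))$ is constant almost everywhere.* The gradient of $z\mapsto r^k_v(p^k(x,z))$ is $A^{-1/2}\xi_v$. By Cauchy–Schwarz and (6),

$$\int f^k|A^{-1/2}\xi_v|\,dz\le\big(\Lambda V\sqrt m\;B^k_x(v,v)\big)^{1/2}.$$

On compact sets the $f^k$ are uniformly bounded away from zero. Along a subsequence the gradients thus tend to zero in $L^1_{\rm loc}$, while the functions converge boundedly almost everywhere. The limit has zero distributional gradient.

(b) *The price $c\mathbf 1$ has positive probability if $c\in\{0,V\}$, or if $c$ is the cost of a plant with positive capacity.* At this price $\partial\sigma=W$, and either an imbalance or that plant's output can vary over an interval. So (3) holds on a translate of $W+[0,\varepsilon]a_n$ for some node $n$ and some $\varepsilon>0$. This set has nonempty interior, because $W$ is a neighborhood of $0$ in $\mathbf 1^\perp$ and $\mathbf 1\cdot a_n=1$.

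(c) *Let $v\neq0$ be supported on the plants of one firm. Suppose that each $c_j$ with $v_j\ne0$ is the cost of a plant with positive capacity at $x$. Then $\liminf_kB_x^k(v,v)>0$.* List these costs in increasing order, followed by $V$. They are distinct, so $r_v(c\mathbf 1)=\sum_jv_j(c-c_j)^+$ is zero at the first entry and nonzero at the second. Now use (a) and (b).

*Step 3: cases 1 and 2.* For distinct $x,x'\in\mathcal X$, put $u=x'-x$ and

$$\Delta=\sum_g\big(F_g(x)-F_g(x')\big)\cdot u^g .$$

If both points are equilibria, optimality and convexity of $C_g$ give

$$F_g(x)\cdot u^g\le C_g(x'^g)-C_g(x^g)\le F_g(x')\cdot u^g,$$

so $\Delta\le0$. It therefore suffices to show that $\Delta>0$, which is also strict monotonicity.

Write $\xi_g=\xi_{u^g}$, evaluated at $x+tu$. By (2) and Step 1, $\Delta=\lim_k\int_0^1\!\int f^kQ\,dz\,dt$, where

$$Q=S+\sum_g(y_g\cdot\nabla\log f^k)\langle\xi_g,\Xi\rangle+\sum_g\langle\xi_g,T_g\Xi\rangle .\tag{7}$$

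The middle term is at least $-\Theta(\sum_g|\xi_g|^2)^{1/2}|\Xi|\ge-\Theta S/2$.

In case 1, Lemma A.3 bounds the last term. In case 2, let $n$ be the node of firm $g$ and put $e=A^{-1/2}a_n$. Then $\xi_g$ is a multiple of $e$ and $K_g$ is a multiple of $ee^\top$. So $T_g\xi_g=0$, and the last term vanishes.

In both cases $Q\ge\gamma\sum_g|\xi_g|^2$ for a constant $\gamma>0$. Fatou's lemma gives

$$\Delta\ge\gamma\int_0^1\sum_g\liminf_kB^k_{x+tu}(u^g,u^g)\,dt.\tag{8}$$

For $0<t<1$, every plant with $u_j\ne0$ has positive capacity at $x+tu$. By Step 2(c), $\Delta>0$.

*Step 4: case 3.* We decompose prices into level sets, as in total variation minimization (Chambolle (2005)). Removing the monitored lines splits the tree into zones. Each zone has one hub, and each $a_n$ is a unit vector. Moreover, $\sigma(p)=\sum_lh_l|p_{l'}-p_{l''}|$, where $l'$ and $l''$ are the ends of line $l$.

For $\tau\in(0,V)$, define a market with the same network and density, price cap 1, and

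$$\psi_0^\tau(q)=\sigma(q)+\sum_nb_n(\tau)q_n,\qquad r_j^\tau(q)=1_{\{c_j\le\tau\}}\,q_{n(j)} .$$

If $p$ satisfies (3), then $q_n=1_{\{p_n>\tau\}}$ is a price vector of this market. Indeed, each nonzero difference of $q$ across a line has the same sign as that of $p$, so $w\in\partial\sigma(q)$. Also, the bracket in (3) minus

$$b_n(\tau)+\sum_{n(j)=n,\ c_j\le\tau}x_j$$

is nonnegative if $q_n=1$ and nonpositive if $q_n=0$. This difference serves as the new imbalance.

Since $r_j(p)=\int_0^Vr_j^\tau(q)\,d\tau$, we obtain $R_g=\int_0^VR^\tau_g\,d\tau$.

Smooth each of these markets as before, but leave its linear rents unchanged. Then $T_g=0$ and $y_g\in Y_g$. Step 1 applies with bounds independent of $\tau$, so $\Delta=\int_0^V\Delta^\tau d\tau$. Inequality (8) holds for each $\Delta^\tau$ with $\gamma=1-\Theta/2$.

The prices $0$ and $\mathbf 1$ have positive probability, as in Step 2(b). By Step 2(a), $\Delta^\tau>0$ whenever $\sum_{j\in J_g,\ c_j\le\tau}u_j\ne0$ for some $g$. Since $u\ne0$ and each firm's costs are distinct, this happens on an interval of values of $\tau$. Hence $\Delta>0$.

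*Step 5: case 4.* Identify the corresponding plants of different firms. Let $x$ be an equilibrium and put $v=x^g-x^{g'}$. Each of the two firms can move toward the other's strategy. Adding their optimality conditions gives $(F_g-F_{g'})\cdot v\ge0$. But

$$(F^k_g-F^k_{g'})\cdot v=-B^k_x(v,v).$$

By Steps 1 and 2(c), $v=0$. So every equilibrium is symmetric.

Between two distinct symmetric profiles we have $\xi_g=\Xi/G$, and (7) gives $Q\ge(1+1/G-\theta_g)|\Xi|^2$. Thus (8) holds with some $\gamma>0$, and $\Delta>0$. The two profiles cannot both be equilibria. ∎

**Proof of Theorem 4.3.** Put $m=L+1$ and $V=G$. Choose $\lambda>0$ with $\lambda(3m+1)\sqrt G<\min(\varepsilon,2)$. Let

$$f(z)\propto\exp\Big(-\lambda\sum_n\omega(z_n)\Big),$$

where $\omega$ is smooth and convex and $\omega(t)=|t|$ for $|t|\ge1$.

*Portfolios.* Take a smooth function $\ell$ that vanishes on $(-\infty,0]$. Let $\ell''$ be supported in $(0,1)$, with $0\le\ell''\le1$ and $\ell''=1$ on $[1/4,3/4]$. Define

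$$\pi_g(p)=\sum_{n\le m}\big[2p_n+\ell(p_n-g+1)\big],\qquad\pi=\sum_g\pi_g .$$

Each $\pi_g$ is buildable with capacity at most $3m$, and $\mathbf 1\cdot\nabla\pi_g\in[2m,3m]$.

On the cube $U_i=(i-\frac34,i-\frac14)^m$, for $i=1,\dots,G$, only firm $i$ has marginal plants. There $\nabla^2\pi_i=I$, and $\nabla^2\pi_g=0$ for $g\ne i$. Every coordinate of $\nabla\pi$ exceeds 1, so $\nabla\log f=-\lambda\mathbf 1$ at the corresponding demands.

Choose a smooth $\beta_i$ with compact support in $U_i$ and $\int f(\nabla\pi)|\nabla\beta_i|^2dp=1$. Put

$$\varphi_g=\sum_i\alpha_{gi}\beta_i,\qquad\alpha_{gg}=-1,\qquad\alpha_{gi}=\frac2{G-1}\quad(i\ne g).$$

All row and column sums of $\alpha$ equal 1.

*Marginal revenues rise together.* Take $\psi_0=\eta\chi$ and write $\Gamma$ as an integral over prices. As $\eta\to0$, uniformly on $U_i$, we have $A\to I$ and $T_i\to L\,I$, while $T_g=0$ for $g\ne i$. Hence

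$$-\sum_{g'}\Gamma_{gg'}\ \longrightarrow\ \sum_i\alpha_{gi}\big(\alpha_{gi}+1+L\,1_{\{i=g\}}-\lambda\bar y_{gi}\big),$$

where $\bar y_{gi}\in[2m,3m]$ is a weighted average of $\mathbf 1\cdot\nabla\pi_g$ over $U_i$. Since $\sum_i\alpha_{gi}\bar y_{gi}\ge4m-3m$, the limit is at most

$$2+\frac4{G-1}-L-\lambda m<0 .$$

Fix $\eta$ so that $\sum_{g'}\Gamma_{gg'}>0$ for every $g$. Apply Lemma A.2 with a sufficiently small tolerance, less than 1. With $s^\pm=\pm(\delta/2)\mathbf 1$, integration along the diagonal allows us to choose $\kappa_g$ with

$$\partial_g\hat R_g(s^-)<\kappa_g<\partial_g\hat R_g(s^+).\tag{9}$$

*Two equilibria.* The approximating markets satisfy Assumption 4.1 and $\theta_g\le\lambda(3m+1)$. So $\Theta<\varepsilon$, and Theorem 3.2 makes $R_g$ concave in $s_g$.

One-sided derivatives of convergent concave functions converge at interior points where the limit is differentiable. Thus (9) holds for the one-sided derivatives in all sufficiently late markets. Take such a market, give firm $g$ the cost slope $\kappa_g$, and restrict each $s_g$ to $[-\delta/2,\delta/2]$. By concavity, both $s^-$ and $s^+$ are equilibria.

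Finally, the difference between the functions $\psi_x$ at $s^+$ and $s^-$, divided by $\delta$, is uniformly close to $\sum_g\varphi_g=\sum_i\beta_i$. It is therefore nonconstant when the approximations in Lemma A.2 are close enough.

Suppose that the two price maps agreed almost surely. Since $f>0$, the two value functions of (1) would have the same gradient almost everywhere, and would differ by a constant. By conjugate duality, so would the two functions $\psi_x$ on $P$. This is a contradiction. ∎
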